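# Minimum Angle Index Sets for Shape Determination of Generic Planar Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many unsigned angles are needed to fix the shape of a generic framework in the plane. For every graph on $n\ge4$ vertices with a spanning Laman subgraph, we construct in polynomial time $2n-3$ angles between adjacent edges that determine, up to similarity, every configuration outside an explicit algebraic set. We prove that no set of $2n-4$ angles determines all generic configurations, even on the complete graph. The construction of Jing, Zhang, Lee and Wang uses $3n-7$ angles and needs a triangulated Laman graph, although it also covers special configurations excluded here. We further characterize which connected angle index sets determine a generic configuration through their squared cosines. The criterion can be tested in polynomial time and is sufficient for global angle rigidity of generic frameworks.

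## 1. Introduction

In formation control and network localization, a shape is described by local constraints among neighboring agents. Two questions precede the design of an algorithm: which graphs can encode a unique shape, and how many constraints must be used?

For distances in the plane, generic uniqueness on at least four vertices is equivalent to 3-connectivity together with redundant rigidity [7]. For bearings, a spanning Laman subgraph suffices generically [8], but the bearings refer to a common coordinate frame. Signed angles only require a common sense of rotation [5], and Huang and Jing [4] constructed minimal sets of them on Laman graphs. Infinitesimal rigidity under general sets of angle constraints is studied in [6].

Unsigned angles require no common convention. Their drawback is that each of them can be realized with two orientations. Jing, Zhang, Lee and Wang [1] developed the rigidity theory of these constraints. Their shape determination theorem [1, Theorem 7] states that a strongly nondegenerate framework on a triangulated Laman graph is determined by a specified set of $3n-7$ angles. Uniqueness was extended to nondegenerate bilateration orderings in [2]. Recently, Huang, Jing, Zhao and Song [3] extended it to generic frameworks on all graphs with a spanning Laman subgraph. Their theorem uses all angles of the graph, of which there are at least $6n-18$ and possibly quadratically many.

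This paper answers the second question for generic frameworks. The contributions are as follows.

(i) On every graph with a spanning Laman subgraph, $2n-3$ angles chosen from the graph alone determine all generic configurations; see Theorem 1(i). Theorem 2 replaces genericity by an explicit condition.

(ii) For $n\ge4$, every set of at most $2n-4$ angles fails on an open set of configurations; see Theorem 1(ii). This does not follow from counting dimensions, since a shape has $2n-4$ degrees of freedom.

(iii) For index sets with a connected angle graph, we give a necessary and sufficient combinatorial condition for the squared cosines to determine a generic configuration; see Theorem 3. In particular, on a 3-connected redundantly rigid graph, every connected index set that uses all edges determines all generic configurations.

Section 2 collects preliminaries. Section 3 presents the main results. Sections 4 and 5 give an application and an example, and Section 6 concludes. The two longer proofs are in the appendices.

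*Notations:* We identify $\mathbb R^2$ with $\mathbb C$. A graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, with $\mathcal V=\{1,\dots,n\}$ and an arbitrary fixed orientation of its edges. For $p\in\mathbb C^n$ and $e=(i,j)$, let $z_e=p_i-p_j$. When $z_e\ne0$, let $\theta_e=\arg z_e$ and $u_e=z_e/\bar z_e=\exp(2\mathrm i\theta_e)$. A configuration is *generic* if its $2n$ real coordinates are algebraically independent over $\mathbb Q$. The set $\mathscr S_p$ consists of the images of $p$ under similarities, including reflections. We write $F+e$ for $F\cup\{e\}$ and $\mathbf 1$ for the all-ones vector.

## 2. Preliminaries of graph rigidity theory

An edge set is *independent* if any $k\ge2$ vertices span at most $2k-3$ of its edges. By Laman's theorem [9], these are exactly the sets whose rows in the distance rigidity matrix are independent at generic $p$. They form the *rigidity matroid*, whose rank function we denote by $r$. A *Laman graph* is an independent graph with $2n-3$ edges. A circuit of this matroid on $v$ vertices has $2v-2$ edges and is rigid.

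We say that $q$ is *parallel to $p$ on $F$* if $z_e(q)\in\mathbb Rz_e(p)$ for all $e\in F$. This holds exactly when $\mathrm iq$ is an infinitesimal distance motion of $((\mathcal V,F),p)$, which gives the following classical facts.

**Lemma 1** ([8], [10]). *Let $q$ be parallel to $p$ on $F$.*

*(i) If $((\mathcal V,F),p)$ is infinitesimally distance rigid, then $q=cp+\xi\mathbf 1$ with $c\in\mathbb R$ and $\xi\in\mathbb C$.*

*(ii) If $p$ is congruent to a generic configuration and $r(F+f)=r(F)$, then $q$ is parallel to $p$ on $F+f$.*

**Lemma 2.** *If $p$ is generic and $\prod_eu_e^{c_e}=1$ for integers $c_e$, then all $c_e$ are zero.*

**Proof.** The numbers $p_i,\bar p_i$ are algebraically independent. The relation is therefore an identity of rational functions, and unique factorization applies to the linear forms $p_i-p_j$. $\square$

As in [1], let $\mathcal T_{\mathcal G}=\{(i,j,k):(i,j),(i,k)\in\mathcal E,\ j<k\}$. An *angle index set* is a subset $\mathcal T\subseteq\mathcal T_{\mathcal G}$. The vector $f_{\mathcal T}(p)$ lists the cosines of the angles between $p_i-p_j$ and $p_i-p_k$ for $(i,j,k)\in\mathcal T$.

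Each index is also a pair $\{e,f\}$ of adjacent edges. Its cosine is $\pm\cos(\theta_e-\theta_f)$, where the sign depends only on the edge orientations. Let $\mathcal E(\mathcal T)$ be the set of edges used by $\mathcal T$. Following [4], we form the *angle graph* $\mathcal H(\mathcal T)$, with vertex set $\mathcal E(\mathcal T)$ and edge set $\mathcal T$. We call $\mathcal T$ *connected* if $\mathcal H(\mathcal T)$ is connected.

## 3. Angle index sets for global angle rigidity

**Definition 1.** An index set $\mathcal T$ *determines* $p$ if $f_{\mathcal T}^{-1}(f_{\mathcal T}(p))=\mathscr S_p$.

For distinct points that are not all collinear, this is the same as saying that $\mathcal T$ supports global angle rigidity, by [1, Theorem 1]. Our main result is the following.

**Theorem 1.** *Let $\mathcal G$ have $n\ge4$ vertices and a spanning Laman subgraph.*

*(i) A set $\mathcal T^\circ\subseteq\mathcal T_{\mathcal G}$ of $2n-3$ angles that determines every configuration outside a proper algebraic set, including every generic configuration, can be found in polynomial time.*

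*(ii) For every $\mathcal T\subseteq\mathcal T_{\mathcal G}$ with $|\mathcal T|\le2n-4$, there is a nonempty open set of configurations that $\mathcal T$ does not determine.*

*Hence the least size of an index set determining all generic configurations is exactly $2n-3$.*

The two parts are treated in the next two subsections. Both hypotheses are needed. A triangle is determined by two angles, and without a spanning Laman subgraph every generic framework has nontrivial parallel deformations.

### 3.1 Construction of an index set with $2n-3$ angles

We arrange the edges of a Laman graph in one cycle and constrain the angles between consecutive edges. The existence of such a cycle follows from the theorems of Catlin [11] and of Harary and Nash-Williams [12]. We give a direct proof, which also yields the algorithm.

**Lemma 3.** *The edges of a Laman graph $\mathcal L$ with $n\ge3$ can be ordered cyclically so that consecutive edges share a vertex.*

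**Proof.** Fix a vertex $v$. We first partition the edges into a spanning tree $F_1$ of $\mathcal L$ and a spanning tree $F_2$ of $\mathcal L-v$. Let $\gamma(X)$ be the size of a largest forest in an edge set $X$, and let $X-v$ consist of the edges of $X$ not incident with $v$. By Edmonds' matroid partition theorem [13, Chapter 42], the edges split into a forest and a forest avoiding $v$ provided that
$$|X|\le\gamma(X)+\gamma(X-v)\quad\text{for all }X.$$

It suffices to check connected $X$. If $X$ avoids $v$, the Laman inequality applies directly. Otherwise, suppose that deleting $v$ leaves components with $k_1,\dots,k_c$ vertices. Applying the Laman inequality to each component together with $v$ gives
$$|X|\le\sum_a(2k_a-1)=\gamma(X)+\gamma(X-v).$$
Since $2n-3=(n-1)+(n-2)$, the two forests are the required trees.

Suppose that $v$ has even degree. All edges at $v$ belong to $F_1$, so the odd-degree vertices of $F_1$ lie in $\mathcal V\setminus\{v\}$. Pair them, and let $F_3$ be the symmetric difference of the paths in $F_2$ joining the pairs. Then $F_1\cup F_3$ is connected and spanning, and all its degrees are even. Its Euler tour is a closed trail through every vertex.

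Suppose instead that all degrees are odd. The minimum degree is at least two and the average is below four, so some $v$ has degree three. By the Henneberg reduction [9], $v$ has nonadjacent neighbors $a,b$ such that $\mathcal L'=\mathcal L-v+(a,b)$ is a Laman graph. The third neighbor of $v$ has even degree in $\mathcal L'$, so $\mathcal L'$ has a spanning closed trail. If this trail uses $(a,b)$, replace that edge by the path $a,v,b$.

In both cases we obtain a closed trail in $\mathcal L$ missing at most one vertex. List its edges in order, and insert each remaining edge at a place where the trail visits one of its endpoints. $\square$

**Algorithm 1.** Finding a minimum index set for generic global angle rigidity.

1. Select a spanning Laman subgraph $\mathcal L$ of $\mathcal G$, and put $m=2n-3$.
2. Compute the cyclic order $e_1,\dots,e_m,e_{m+1}=e_1$ as in Lemma 3.
3. Return $\mathcal T^\circ=\{\{e_s,e_{s+1}\}:1\le s\le m\}$.

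Laman independence testing, matroid partition and Euler tours all take polynomial time, so Algorithm 1 does too.

**Definition 2.** Let $\beta_s=\theta_{e_{s+1}}-\theta_{e_s}$. A configuration is *nonresonant* if these angles are defined and
$$\sum_{s\in I}\beta_s\not\equiv0\pmod\pi\qquad\text{whenever }\varnothing\ne I\subsetneq\{1,\dots,m\}.\tag{1}$$

**Theorem 2.** *If $(\mathcal L,p)$ is infinitesimally distance rigid and $p$ is nonresonant, then $\mathcal T^\circ$ determines $p$. Moreover, the Jacobian matrix of $f_{\mathcal T^\circ}$ at $p$ has rank $2n-4$.*

**Proof.** Let $f_{\mathcal T^\circ}(q)=f_{\mathcal T^\circ}(p)$. Then $\beta_s(q)\equiv\sigma_s\beta_s(p)\pmod{2\pi}$ for some signs $\sigma_s$. In each configuration the $\beta_s$ sum to zero modulo $2\pi$. Hence
$$2\sum_{\sigma_s=-1}\beta_s(p)\equiv0\pmod{2\pi},$$
and (1) forces all signs to agree. After a rotation, and a reflection if necessary, $q$ is parallel to $p$ on $\mathcal L$. Lemma 1(i) gives $q\in\mathscr S_p$.

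Condition (1) also gives $\sin\beta_s\ne0$. A velocity in the kernel of the Jacobian therefore turns all edges of $\mathcal L$ at the same rate. After a rotation is subtracted, Lemma 1(i) shows that it is a combination of a scaling and a translation. $\square$

**Proof of Theorem 1(i).** Each failure of (1) is a relation $\prod_eu_e^{c_e}=1$ with $c\ne0$. By Lemma 2, it defines an algebraic set containing no generic configuration. By Laman's theorem, so does the failure of infinitesimal rigidity of $(\mathcal L,p)$. Theorem 2 applies outside these finitely many sets. $\square$

**Remark 1.** Generic cycles are also used to exclude local reflections in [3, Lemma 3.11], where all angles are available. Here a single cycle in the angle graph suffices. The price is condition (1), which fails, for instance, when two edges of $\mathcal L$ are parallel. For resonant but strongly nondegenerate triangulated frameworks, Theorem 2 does not replace [1, Theorem 7].

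### 3.2 The lower bound

An angle that can pass through $0$ or $\pi$ at a regular point of the signed angle map can be flipped. We show that a locally rigid set of $2n-4$ angles avoids this only if it consists of $n-2$ triangles with two angles each. In that case a whole triangle can be flipped.

**Proof of Theorem 1(ii).** See Appendix A. $\square$

**Remark 2.** Theorem 1(ii) concerns a fixed index set. Letting the set depend on $p$ does not lower the bound in general. Consider the Laman graph in which $1$ and $2$ are adjacent and all other vertices are adjacent to exactly these two. Let $p^0$ have $p^0_3=\dots=p^0_n$ off the line $p^0_1p^0_2$. Then no $\mathcal T$ with $|\mathcal T|\le2n-4$ determines a generic $p$ sufficiently close to $p^0$.

Indeed, near $p^0$ the edge directions can be varied independently. So $\mathcal T$ would have to be a spanning tree on all $2n-3$ edges, and its signed angles would be local coordinates on shapes. If $\mathcal T$ contains some $(i,j,k)$ with $j,k\ge3$, that angle is zero at $p^0$ and can be flipped as in Step 1 of Appendix A. Otherwise, reflecting $p_3$ in the line $p_1p_2$ preserves $f_{\mathcal T}$.

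### 3.3 A characterization for connected index sets

Cycles of $\mathcal H(\mathcal T)$ are one way to force orientations to agree. Dependencies among the edge directions are another. The next theorem shows exactly how the two combine.

**Definition 3.** Let $r(\mathcal E(\mathcal T))=2n-3$. A *split* of $\mathcal T$ is a partition $\mathcal E(\mathcal T)=E_1\sqcup\{e\}\sqcup E_2$, with $E_1,E_2\neq\varnothing$, such that no angle of $\mathcal T$ joins $E_1$ to $E_2$ and
$$r(E_1+e)+r(E_2+e)=2n-2.\tag{2}$$

Let $\mathcal M$ be the rigidity matroid on $\mathcal E(\mathcal T)$. Equation (2) says that the contraction $\mathcal M/e$ is the direct sum of its restrictions to $E_1$ and $E_2$. Equivalently, no circuit of $\mathcal M/e$ meets both sets. Splits can thus be found in polynomial time: for each $e$, merge overlapping components of $\mathcal H(\mathcal T)-e$ and of $\mathcal M/e$, and check whether more than one class remains.

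**Theorem 3.** *Let $\mathcal T$ be connected with $r(\mathcal E(\mathcal T))=2n-3$, and let $p$ be generic. The following are equivalent.*

*(i) Every $q$ whose angles in $\mathcal T$ have the same squared cosines as those of $p$ belongs to $\mathscr S_p$.*

*(ii) $\mathcal T$ has no split.*

*In particular, if $\mathcal T$ has no split, then it determines $p$.*

**Proof.** See Appendix B. $\square$

Squared cosines measure angles between lines rather than rays. For the cosines themselves, condition (ii) is not necessary, as two angles of a triangle show.

**Corollary 1.** *Let $\mathcal E(\mathcal T)=\mathcal E$. Then $\mathcal T$ determines every generic configuration in each of the following cases.*

*(i) $\mathcal G$ is a Laman graph and $\mathcal H(\mathcal T)$ is 2-connected.*

*(ii) $\mathcal G$ is 3-connected and remains rigid after deletion of any edge, and $\mathcal T$ is connected.*

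**Proof.** In case (i) there is no split, since $e$ would be a cut vertex of $\mathcal H(\mathcal T)$.

In case (ii), any two edges lie in a common circuit of $\mathcal M$ [7, Theorem 3.2]. Suppose there is a split. Each circuit through $e$ lies in $E_1+e$ or in $E_2+e$. Thus $E_a+e$ is a union of circuits sharing $e$, and so it is rigid on its vertex set $V_a$, where $|V_a|\ge4$. By (2), $|V_1|+|V_2|=n+2$. The endpoints of $e$ then separate $\mathcal G$, a contradiction. $\square$

## 4. Application to formation control

The cost function in [1] can vanish at incorrect shapes, as [1, Example 1] shows. With $\mathcal T^\circ$ this does not happen. For agents $\dot p_i=-\nabla_{p_i}V$, take
$$V(p)=\tfrac12\|f_{\mathcal T^\circ}(p)-f_{\mathcal T^\circ}(p^*)\|^2.$$

**Corollary 2.** *If $p^*$ satisfies the hypotheses of Theorem 2, then $V^{-1}(0)=\mathscr S_{p^*}$. Each $q\in\mathscr S_{p^*}$ has a neighborhood from which the agents converge exponentially to a point of $\mathscr S_{p^*}$.*

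**Proof.** The first claim follows from Theorem 2, whose hypotheses are invariant under similarities. The linearization at $q$ is $-R^TR$, where the Jacobian $R$ of $f_{\mathcal T^\circ}$ has rank $2n-4$. Thus $\mathscr S_{p^*}$ is a 4-dimensional manifold of equilibria with $2n-4$ negative transverse eigenvalues. These are the only properties used by the center manifold argument in [1, Theorem 8]. $\square$

The convergence is local. In general this law also needs information about second neighbors, which the law in [1] does not.

## 5. An example

The Laman graph $K_{3,3}$, with parts $\{1,3,5\}$ and $\{2,4,6\}$, has no triangle and no bilateration ordering. The trail $1,2,\dots,6,1$ gives the cyclic order
$$12,\ 25,\ 23,\ 36,\ 34,\ 45,\ 56,\ 16,\ 14,$$
which selects 9 of the 18 angles. Take
$$(p_1,\dots,p_6)=\big((0,0),(1,6),(4,0),(7,2),(0,2),(-5,4)\big).$$

The conics through $p_1,p_3,p_5$ are $ax(x-4)+by(y-2)+cxy=0$. Substituting the other three points gives a linear system with determinant $26544$, so the six points lie on no conic. Neither part is collinear, and hence the framework is infinitesimally rigid [16].

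The edge vectors other than that of $45$ are integer multiples of Gaussian primes with the distinct norms $37,17,5,97,13,29,41,53$. A failure of (1) would give $\prod u_e^{c_e}=1$ with $c\ne0$ and $\sum c_e=0$. Unique factorization in $\mathbb Z[\mathrm i]$ makes eight of the exponents zero, and then the ninth is zero as well. So $p$ is nonresonant, and the nine angles determine it.

## 6. Conclusion

On every graph with $n\ge4$ vertices and a spanning Laman subgraph, the smallest angle index set that determines all generic planar configurations has exactly $2n-3$ elements. For connected index sets on a rigid edge set, splits are the only obstruction to generic determination by squared cosines. We have not characterized disconnected index sets, given an exact criterion for the cosines themselves, or found the best number of angles for resonant configurations.

## Appendix A: Proof of Theorem 1(ii)

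We first show that independent angles remain independent to first order near collinear configurations. The proof adapts the rational subspace argument of Draisma, Rau and Yuen [15].

**Lemma 4.** *Let $\rho_1,\dots,\rho_k$ be nonzero rational functions on $\mathbb C^N$ whose arguments have linearly independent real differentials at some point. Then the rational map*
$$\Psi:\mathbb C^N\times\mathbb C^N\dashrightarrow\mathbb C^k,\qquad \Psi_a(x,y)=\frac{d\rho_a(x)[y]}{\rho_a(x)},$$
*has Zariski dense image.*

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Let $X$ be the smooth locus of the Zariski closure of the image of $\rho$ in $(\mathbb C^*)^k$. The arguments factor through $\rho$, so $2\dim X\ge k$. For $w\in X$, define the linear space
$$L_w=\{\xi:(w_1\xi_1,\dots,w_k\xi_k)\in T_wX\}.$$
The bundle $Z=\{(w,\xi):\xi\in L_w\}$ is irreducible of dimension $2\dim X$. For general $x$, $d\rho(x)$ maps onto $T_{\rho(x)}X$. Hence the closure $W$ of the image of $\Psi$ equals the closure of $\bigcup_wL_w$.

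Suppose $\dim W<k$. Then every nonempty fiber of $Z\to W$ has positive dimension. Choose a dense Zariski open set $W^0$ of smooth points of $W$ contained in the image of $Z$. For $\xi\in W^0$, there is an irreducible algebraic curve $\Gamma\subseteq X$ with $\xi\in L_w$ for all $w\in\Gamma$. Each such $L_w$ is a linear space inside $W$ passing through $\xi$, so $L_w\subseteq T_\xi W$.

It follows that the vector of forms $(dw_1/w_1,\dots,dw_k/w_k)$ on $\Gamma$ takes values in $T_\xi W$. Some coordinate is nonconstant on $\Gamma$ and therefore has a zero on the smooth projective model of $\Gamma$. The residue there is a nonzero integer vector in $T_\xi W$.

An irreducible complex variety is not a countable union of proper closed subsets. So a single $\nu\in\mathbb Z^k\setminus\{0\}$ is tangent to $W$ throughout $W^0$, and consequently $W+\mathbb C\nu=W$.

Choose an integer $(k-1)\times k$ matrix $M$ with kernel $\mathbb C\nu$. The functions $\prod_a\rho_a^{M_{ba}}$, $1\le b<k$, satisfy the hypothesis, and their associated map is $M\Psi$. By induction, $MW$ is dense in $\mathbb C^{k-1}$. Together with $W+\mathbb C\nu=W$, this gives $\dim W=k$, a contradiction. $\square$

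Now let $|\mathcal T|\le2n-4$. Let $\Omega\subset\mathbb C^{n-2}$ consist of the configurations of distinct points with $p_1=0$ and $p_2=1$. Two members of $\Omega$ are similar exactly when they are equal or complex conjugate. It suffices to find a nonempty open subset of $\Omega$ on which $\mathcal T$ fails.

Write $p_j=x_j+\mathrm iy_j$. For $t=(i,j,k)\in\mathcal T$, put
$$\rho_t=\frac{p_i-p_k}{p_i-p_j},\qquad\Theta_t=\arg\rho_t\in\mathbb R/2\pi\mathbb Z.$$
The entries of $f_{\mathcal T}$ are the $\cos\Theta_t$.

If the maximum rank of $d\Theta$ is below $2n-4$, then the fibers of $\Theta$ have positive dimension on the open set where this rank is attained, and we are done. So assume that $|\mathcal T|=2n-4$ and $J=\det d\Theta\not\equiv0$. We can write $J=J_1/J_2$, where $J_1$ is a polynomial in $(x,y)$ and $J_2$ is a product of squared distances.

*Step 1. Flipping one angle.* Suppose that some noncollinear $p^0\in\Omega$ has $J(p^0)\ne0$ and $\Theta_t(p^0)\in\{0,\pi\}$ for some $t$. Negating the coordinate $t$ fixes $\Theta(p^0)$. By the inverse function theorem, $\Theta$ maps a neighborhood $U$ of $p^0$ diffeomorphically onto a set invariant under this negation. As $p^0$ is noncollinear, we may take $U$ disjoint from its complex conjugate.

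For each $p\in U$ with $\Theta_t(p)\notin\{0,\pi\}$, negation gives $q\in U\setminus\{p,\bar p\}$ with the same cosines. This proves the claim in this case. From now on we assume that no such $p^0$ exists.

*Step 2. The angles form $n-2$ triangles.* For a triple $\{i,j,k\}$ carrying an angle of $\mathcal T$, let
$$\Delta_{ijk}=(x_j-x_i)(y_k-y_i)-(x_k-x_i)(y_j-y_i).$$
Under our normalization, this is either $\pm y_l$ for some $l$, or a $2\times2$ determinant in independent affine coordinates. It is therefore irreducible. It is homogeneous of degree one in $y$, and different triples give nonproportional polynomials.

Name the triple so that $k\ge3$, and solve $\Delta_{ijk}=0$ for $y_k$. Since $n\ge4$, general real values of the other variables give a noncollinear member of $\Omega$. By our assumption, $J_1$ vanishes at all these points, so $\Delta_{ijk}$ divides $J_1$. If $s$ distinct triples carry angles, it follows that
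$$J(x,\varepsilon y)=O(\varepsilon^s)\tag{3}$$
whenever $x_1,\dots,x_n$ are distinct.

For such $x$ we also have the locally analytic expansion
$$\Theta_t(x,\varepsilon y)=\text{const}+\varepsilon\Psi_t(x,y)+O(\varepsilon^3),\qquad \Psi_t=\frac{y_i-y_k}{x_i-x_k}-\frac{y_i-y_j}{x_i-x_j}.$$
Taking Jacobian determinants in $(x,y)$ gives
$$\varepsilon^{n-2}J(x,\varepsilon y)=\varepsilon^{2n-4}\big(\det d\Psi(x,y)+O(\varepsilon^2)\big).$$
Here $\Psi$ is the map of Lemma 4, so $\det d\Psi$ is a nonzero rational function. It is thus nonzero at general real $(x,y)$, and comparison with (3) gives $s\le n-2$.

The three signed angles of a triangle have dependent differentials, so each triple carries at most two angles. Since there are $2n-4$ angles, $s=n-2$.

*Step 3. Flipping one triangle.* Choose one ratio $\rho_t$ for each triple. These ratios define a regular map $\Phi:\Omega\to\mathbb C^{n-2}$ through which $\Theta$ factors smoothly. Since $J\not\equiv0$, the map $\Phi$ is a local diffeomorphism somewhere. By Chevalley's theorem, its image contains $\{h\ne0\}$ for some nonzero polynomial $h$.

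Recall that $n-2\ge2$. On a nonempty open subset of $\Omega$, the numbers $\Phi_1(p)$ and $\Phi_2(p)$ are nonreal and $h$ does not vanish at
$$\big(\overline{\Phi_1(p)},\Phi_2(p),\dots,\Phi_{n-2}(p)\big).$$
This vector then equals $\Phi(q)$ for some $q\in\Omega$. Each of the $n-2$ triangles of $q$ is similar to the corresponding triangle of $p$, so $f_{\mathcal T}(q)=f_{\mathcal T}(p)$. The first coordinate shows that $q\ne p$, and the second shows that $q\ne\bar p$. $\square$

## Appendix B: Proof of Theorem 3

Write $E=\mathcal E(\mathcal T)$. Let $Y\subseteq\mathbb C^E$ be the Zariski closure of the vectors
$$\Big(\frac{\zeta_i-\zeta_j}{\omega_i-\omega_j}\Big)_{(i,j)\in E},\qquad\zeta,\omega\in\mathbb C^n.$$
This is Martin's affine slope variety [14]. It is irreducible and defined over $\mathbb Q$. Replacing $\zeta$ by $\zeta+a\omega$ shows that $Y+\mathbb C\mathbf 1=Y$. Taking $(\zeta,\omega)=(q,\bar q)$ shows that $u(q)\in Y$. For generic $p$, a polynomial over $\mathbb Q$ that vanishes at $u(p)$ vanishes on all of $Y$.

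A spanning tree $\tau$ of a circuit $C$ is *coupled* if $C\setminus\tau$ is also a spanning tree.

**Lemma 5** ([14, Theorem 4.5, Definition 5.3 and Theorem 5.4]). *The projection of $Y$ to the coordinates in $F\subseteq E$ has dimension $r(F)$. For each circuit $C\subseteq E$, there is an irreducible polynomial*
$$P_C(y)=\sum_{\tau\text{ coupled}}\pm\prod_{f\in\tau}y_f$$
*that vanishes on $Y$ and depends only on differences of the variables.*

**Lemma 6.** *If $C$ is a circuit and $\varnothing\ne F\subsetneq C$, then $|\tau\cap F|$ is not constant over the coupled trees $\tau$.*

**Proof.** Let $C$ have $v$ vertices. Its spanning tree polytope $\Pi$ is given by $x\ge0$, $x(C)=v-1$, and $x(C[S])\le|S|-1$ for vertex sets $S$ with $2\le|S|<v$. Here $x(\cdot)$ is the coordinate sum and $C[S]$ is the set of edges inside $S$.

Coupled trees are the common bases of the graphic matroid and its dual. By Edmonds' matroid intersection polytope theorem [13, Chapter 41], their convex hull is $\Pi\cap(\mathbf 1-\Pi)$. Since $|C[S]|\le2|S|-3$, the point $\frac12\mathbf 1$ satisfies all the inequalities strictly. The hull therefore has full dimension in the hyperplane $x(C)=v-1$, on which $x(F)$ is not constant. $\square$

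**Lemma 7.** *Let $A$ be a polynomial of degree at most one in each variable. If $\sum_{f\in F}\partial_fA=0$, then each monomial of $A$ contains at most $|F|/2$ variables from $F$.*

**Proof.** By taking coefficients and homogeneous parts, we may assume that $A\ne0$ involves only the variables in $F$ and is homogeneous of degree $j$. Declare the squarefree monomials orthonormal. Let $\partial=\sum_{f\in F}\partial_f$, and let $\partial^*$ be its adjoint, which inserts one missing variable in all possible ways. The standard identity $\partial^*\partial-\partial\partial^*=(2j-|F|)I$ holds in degree $j$. Hence
$$0=\|\partial A\|^2\ge(2j-|F|)\|A\|^2.\qquad\square$$

**Proof that (ii) implies (i).** Let $q\notin\mathscr S_p$ have the same squared cosines as $p$. We construct a split. Write $u=u(p)$ and $u'=u(q)$. For each $\{f,g\}\in\mathcal T$,
$$u'_f/u'_g=(u_f/u_g)^{\sigma_{fg}},\qquad\sigma_{fg}=\pm1.$$

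*Step 1. Choice of the partition.* Multiplying these equations around a cycle of $\mathcal H(\mathcal T)$ and applying Lemma 2 shows that $\sigma$ is constant on the cycle. Thus $\sigma$ is constant on each block of $\mathcal H(\mathcal T)$. It is not constant on all of $\mathcal T$, since otherwise connectedness and Lemma 1(i) would give $q\in\mathscr S_p$.

Root the block tree at a block. Among the cut vertices at which both signs occur, let $e$ be one farthest from the root. Each branch below $e$ then has constant sign. After reflecting $q$ if necessary, the parent block of $e$ has sign $+1$.

Let $E_2$ consist of the vertices other than $e$ in the negative branches below $e$, and let $E_1=E\setminus(E_2+e)$. Both sets are nonempty, and no angle joins them. All angles meeting $E_2$ are negative, and all angles between $e$ and $E_1$ are positive. It remains to prove (2).

*Step 2. A differential identity.* Rotate $q$ so that $u'_e=u_e$. Fix a spanning tree of $\mathcal H(\mathcal T)$. Define a Laurent monomial map $\mu$ of $(\mathbb C^*)^E$ by $\mu_e(y)=y_e$ and by $\mu_f/\mu_g=(y_f/y_g)^{\sigma_{fg}}$ along the tree. Then $\mu\circ\mu$ is the identity and $\mu(u)=u'$. By Step 1:

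- for $f\in E_2$, $\mu_f(y)=y_e^2/y_f$;
- for $f\in E_1$, $\mu_f(y)$ involves only variables indexed by $E_1$.

Since $\mu(u)\in Y$ and $p$ is generic, $\mu$ maps $Y^*=Y\cap(\mathbb C^*)^E$ into itself. For $y\in Y^*$ and small $s$, the curve $s\mapsto\mu(\mu(y)+s\mathbf 1)$ therefore lies in $Y$, and it passes through $y$ at $s=0$. Its velocity $\eta(y)$ there satisfies
$$\eta_e=1,\qquad\eta_f=1-\frac{(y_f-y_e)^2}{y_e^2}\quad(f\in E_2).$$
For $f\in E_1$, $\eta_f$ is a Laurent polynomial in the variables indexed by $E_1$.

For any circuit $C\subseteq E$, we have $\sum_f\eta_f(y)\,\partial_fP_C(y)=0$. Take $y=u-a\mathbf 1$, so that $\partial_fP_C(y)=\partial_fP_C(u)$. Multiply by $(u_e-a)^2$ and let $a\to u_e$. By Lemma 2, $u_f\ne u_e$ for $f\ne e$, so $\eta_f$ stays bounded for $f\in E_1$. We obtain
$$\sum_{f\in E_2}(u_f-u_e)^2\,\partial_fP_C(u)=0.\tag{4}$$
As $p$ is generic, (4) holds at every point of $Y$.

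*Step 3. No circuit of $\mathcal M/e$ meets both sides.* Suppose $D$ is such a circuit, and let $D_a=D\cap E_a$. Then $r(D+e)=|D|$, and $D=C\setminus\{e\}$ for a circuit $C$ of $\mathcal M$. By Lemma 5, the closure of the projection of $Y$ to $\mathbb C^{D+e}$ is the irreducible hypersurface $P_C=0$. So (4) gives a polynomial identity
$$\sum_{f\in D_2}(y_f-y_e)^2\,\partial_fP_C=\ell\,P_C,\tag{5}$$
where $\ell$ is a linear form, possibly zero.

Suppose $e\notin C$. Comparing coefficients of $y_e$ in (5) shows that $\sum_{f\in D_2}y_f\partial_fP_C$ is a constant multiple of $P_C$. Thus $|\tau\cap D_2|$ is constant over the coupled trees, contradicting Lemma 6.

Suppose $e\in C$. Write $P_C=y_eA+A'$, with $A$ and $A'$ free of $y_e$. The coefficient of $y_e^3$ in (5) gives $\sum_{f\in D_2}\partial_fA=0$. The coefficient of $y_e$ in $\sum_{f\in C}\partial_fP_C=0$ gives $\sum_{f\in D}\partial_fA=0$. Hence $\sum_{f\in D_1}\partial_fA=0$ as well.

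By Lemma 7, every coupled tree containing $e$ has at most $\lfloor|D_a|/2\rfloor$ edges in $D_a$, for $a=1,2$. Since $|D|$ is odd and such a tree has $(|D|-1)/2$ edges in $D$, both bounds are attained. Let $F$ be whichever of $D_1,D_2$ has even size. Every coupled tree containing $e$ contains exactly half of $F$. The other coupled trees are their complements, so the same holds for them. This again contradicts Lemma 6.

Thus (2) holds, and we have a split.

**Proof that (i) implies (ii).** Suppose there is a split. For $a=1,2$, choose a basis $B_a$ of $E_a+e$ containing $e$. By (2), the spanning set $B=B_1\cup B_2$ has $2n-3$ elements, so it is a Laman graph. By Lemma 5, the numbers $u_f=u_f(p)$, $f\in B$, are algebraically independent. So are the unit complex numbers
$$u'_f=u_f\quad(f\in B_1),\qquad u'_f=u_e^2/u_f\quad(f\in B_2).$$

Consider the linear system
$$\zeta_i-\zeta_j=y_f(\omega_i-\omega_j),\qquad f=(i,j)\in B.\tag{6}$$
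At $y=u$, it is the complexification of the conditions for being parallel to $p$ on $B$. By Lemma 1(i), adding any equation $\zeta_k=\zeta_l$ with $k\ne l$ forces $\zeta$ and $\omega$ to be constant. This is a rank condition on a matrix over $\mathbb Z[y]$, so it also holds at $y=u'$.

The conditions $z_f(q)=u'_f\overline{z_f(q)}$, $f\in B$, amount to $2n-3$ real linear equations in $2n$ unknowns. They therefore have a nonconstant solution $q$. Since $(q,\bar q)$ solves (6) at $y=u'$, the points of $q$ are distinct.

Let $\tilde p$ be the reflection of $p$ in the line of $e$. Then $q$ is parallel to $p$ on $B_1$ and to $\tilde p$ on $B_2$. By Lemma 1(ii), the same holds on $E_1+e$ and on $E_2+e$, respectively. Every angle of $\mathcal T$ lies within one of these sets, so all squared cosines are preserved.

Finally, the passage from $p$ to $q$ preserves $u_f/u_e$ for $f\in E_1$ and inverts it for $f\in E_2$. By Lemma 2, none of these ratios equals its inverse. A similarity preserves all of them or inverts all of them. Hence $q\notin\mathscr S_p$, and (i) fails. $\square$
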